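# NON-OSCILLATION OF HALF LINEARIZED ALTERNATING MINIMIZATION FOR ANALYTIC GROUP-SPARSE PROBLEMS WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local behavior of proximal methods is usually described under a nondegeneracy condition, which forces the active set to settle. We remove this condition for the HPALM scheme of Sun and Cheng, which contains the proximal gradient method. The objective is a convex real analytic function plus Euclidean norms of disjoint groups and convex piecewise linear functions of single coordinates. We assume a compact level set with quadratic growth, a positive definite Hessian in the exactly minimized block, and a constant step size below the reciprocal Lipschitz constant of the other block. Then every analytic function has an eventually constant sign along the iterates. Hence the active set stops changing after finitely many steps and, unless the method terminates, it has an exact asymptotic rate and a limiting direction. This covers the group lasso with least squares or logistic loss, for all data and starting points. Exact alternating minimization behaves differently: on one strongly convex quintic problem over a box, it is undecidable whether its active set settles.

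**Keywords.** Alternating minimization, group lasso, active set, degeneracy, Hardy field, error bound.

**AMS subject classifications.** 90C25, 90C30, 39A21.

## 1. Introduction

We study the convex problem

$$\min_{y\in\mathbb R^{N_1},\,z\in\mathbb R^{N_2}}\Phi(y,z)=f(y)+H(y,z)+g(z),\tag{1.1}$$

in which only $H$ is smooth. Alternating Minimization (AM) minimizes exactly over each block in turn [1], and PALM linearizes $H$ in both steps [4]. Sun and Cheng [17] proposed to linearize one step only and named the scheme HPALM. Their motivating problem, with a data vector added, is

$$\min_{y,z}\ \lambda_1\|y\|_1+\|Ay-z-b\|_2^2+\lambda_2\|z\|_{1,2}.\tag{1.2}$$

Under an error bound they obtained the rate $o(1/k)$ for all three schemes. Their inequalities even give a linear upper bound (Lemma 3.4). The question that remains is how the iterates actually converge.

The known precise answers begin by showing that the active set settles, so that the method becomes one smooth iteration. This step uses the nondegeneracy condition $0\in\operatorname{ri}\partial\Phi(x^*)$ [9, 10, 12], which often fails in inverse problems [8]. Without it, Fadili, Malick and Peyré [8] confine the active stratum between two extreme strata, but do not exclude endless switching between them. The support of the limit may never be reached [19]. Degenerate primal-dual methods are studied in [6]. To our knowledge, it was not known whether the active set settles, even for the proximal gradient method on the group lasso.

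We prove that it does. Under the assumptions of Section 2.2 and for a constant step size below $1/L_1$, every real analytic function has an eventually constant sign along the HPALM iterates (Theorem 3.1). Neither nondegeneracy nor uniqueness of the solution is needed. The linearized step is essential: under the same assumptions, AM can simulate a universal computer (Theorem 3.2).

The main difficulty comes from the curvature of group norms. Apply the proximal gradient method with unit step to $\|y\|_2-y_1+y_1^2/4$ on $\mathbb R^2$, starting near $0$ with positive coordinates. Then $y_1^k$ has order $2^{-k}$, while $\log_2 y_2^k\sim-k^2/2$. The activity of other groups may depend on such terms, and no expansion in exponentials detects them. We therefore pass through a tower of scales, and bound its height by the dimension of a ring of analytic germs.

The notion of non-oscillation comes from the theory of analytic gradient flows [11]. We use a variant of Boshernitzan's Hardy fields of sequences [5] and the discrete Levinson theorem [2]. The energy argument of Section 3.2 extends the analysis of matrix splittings by Luo and Tseng [13] to time-dependent data.

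## 2. Assumptions and preliminaries

We write $x=(y,z)$ and $N=N_1+N_2$. Statements about sequences refer to all large $k$, and $c,C$ are positive constants. For a sequence $v$, let $v^+$ be its shift and $\Delta v=v^+-v$. For $a>0$, let $\Pi(a)$ be a positive sequence with $\Pi(a)^+=a\,\Pi(a)$. A sequence is *exponentially small* if it is $O(c^k)$ for some $c<1$, and *subexponential* if it is $O(c^k)$ for every $c>1$. Summable means absolutely summable.

### 2.1. Mathematical preliminaries

**Definition 2.1.** A *gauge* is a positive sequence $\Omega$ with $\Omega^+\ge2\Omega$ and $\log\Omega^+/\log\Omega\to1$. A sequence is

- *moderate* if it is $O(\Omega^n)$ for some $n$;
- *negligible* if it is $O(\Omega^{-n})$ for all $n$;
- *signed* if it has constant nonzero sign and a moderate reciprocal.

Consider the ring of moderate sequences modulo negligible ones. A *Hardy field* is a shift-stable subfield of this ring which contains $\mathbb R$ and $\Omega$, and whose nonzero elements are signed.

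By Zorn's lemma, each Hardy field lies in a maximal one. Below, $\mathcal H$ is always maximal, and we identify its elements with representatives.

Elements of $\mathcal H$ are comparable and monotone up to negligible terms. Thus quotients have limits, bounded elements have summable differences, and a summable element is little-o of a nonsummable one. For positive $a,b\in\mathcal H$, the quotient $\Pi(a)/\Pi(b)$ has a limit in $[0,\infty]$, and $a>b$ if this limit is infinite. We use these facts freely. Lemmas 2.1, 2.2 and 2.4 are proved in the appendix.

**Lemma 2.1** (cf. [2]). *Let $\Lambda=\operatorname{diag}(\lambda_l)$ with sequences $\lambda_l\ge0$, let $E_1,E_2,\kappa$ be summable, and let $m>0$. Suppose that each $\lambda_lm/m^+-1$ is summable or has constant sign. If $\bar e=O(m)$ and $|\bar e_l^+-\lambda_l\bar e_l-\beta_l|\le\kappa(m^++\lambda_lm)$ for all $l$, then*

$$(I+E_1)e^+=\Lambda(I+E_2)e+\beta\tag{2.1}$$

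*has a solution $e=\bar e+o(m)$.*

**Lemma 2.2.** *The field $\mathcal H$ is real closed and stable under the inverse shift. It contains every moderate solution of $v^+=av+b$ with $a,b\in\mathcal H$ and $a>0$. It contains every sequence that lies within $O(\Omega^{-n})$ of an element of $\mathcal H$ for each $n$.*

**Definition 2.2.** A matrix over $\mathcal H$ is *almost symmetric* if it equals $(I+E_1)\Lambda(I+E_2)$, with factors over $\mathcal H$, where $\Lambda$ is symmetric positive semidefinite and $E_1,E_2$ are summable.

If $A$ is almost symmetric, an orthogonal change of variables over $\mathcal H$ turns $e^+=Ae+\beta$ into (2.1), because the orthogonal matrix has summable differences. Suppose that each eigenvalue of $\Lambda$ is at most $\varepsilon_-$ or at least $\varepsilon_+$. Reading the rows of (2.1) forward or backward, respectively, gives

$$\|e^k\|\le C\Big(\varepsilon_{-,k-1}\|e^{k-1}\|+\|\beta^{k-1}\|+\frac{\|e^{k+1}\|+\|\beta^k\|}{\varepsilon_{+,k}}\Big).\tag{2.2}$$

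**Lemma 2.3.** *Tensor powers of an almost symmetric $A$ are almost symmetric. If $O$ has orthonormal columns over $\mathcal H$, there is a bounded $O'$ over $\mathcal H$ such that $O^TO'=I$ and $(O^+)^TAO'$ is almost symmetric.*

*Proof.* The first claim is immediate. Put $\tilde O=(I+E_1)^TO^+$ and write $O^T(I+E_2)^{-1}\tilde O=(I+E)^{-1}$, where $E$ is summable. For $O'=(I+E_2)^{-1}\tilde O(I+E)$ we get $(O^+)^TAO'=\tilde O^T\Lambda\tilde O(I+E)$. ∎

**Lemma 2.4.** *Let $A$ be almost symmetric and let $\beta$ have entries in $\mathcal H$. If $e$ is moderate and $e^+-Ae-\beta$ is negligible, then $e$ has entries in $\mathcal H$.*

**Lemma 2.5.** *Let $0\le v_k\le a_kv_{k-1}+b_kv_{k+1}+r_k$ with $a,b\ge0$. Call $m>0$ a barrier if $a_km_{k-1}+b_km_{k+1}\le m_k/2$. If $m$ and $\bar m$ are barriers, $r=O(m)$ and $v=o(\bar m)$, then $v=O(m)$.*

*Proof.* For $\delta>0$, the sequence $v/(m+\delta\bar m)$ attains its maximum. This happens at the first index, or else the maximum is at most $2\sup r/m$. Let $\delta\to0$. ∎

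**Lemma 2.6** (See [14, §§8, 17, 19, 30]). *The ring $\mathcal O$ of real analytic germs at a point of $\mathbb R^N$ is Noetherian of dimension $N$. For a prime ideal $\mathfrak p$, the following hold in the localization $\mathcal O_{\mathfrak p}$.*

1. *The ideal $\mathfrak p$ has generators whose gradients are linearly independent modulo $\mathfrak p$.*
2. *The monomials of degree $j$ in these generators form a basis of $\mathfrak p^j/\mathfrak p^{j+1}$.*
3. *Every ideal $\mathcal I$ satisfies $\mathcal I\cap\mathfrak p^j\subset\mathfrak p\mathcal I$ for large $j$.*

### 2.2. Assumptions and conditions

**A.1:** $H$ is convex on $\operatorname{dom}f\times\operatorname{dom}g$ and real analytic on a neighborhood of this set.

**A.2:** The level set $\{\Phi\le\Phi(x^0)\}$ is compact. On it, $\Phi(x)-\Phi^*\ge c\operatorname{dist}^2(x,\operatorname{argmin}\Phi)$, where $\Phi^*=\min\Phi$. This is the Q-SD condition of [17].

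**A.3:** On $\operatorname{dom}f\times\operatorname{dom}g$ we have $\nabla^2_{yy}H\preceq L_1I$ with $L_1\ge 0$, and $\nabla^2_{zz}H\succ0$.

**A.4:** Each block is partitioned into groups $G$, and $f(y)+g(z)=\sum_Gh_G(x_G)$. Either $h_G=\lambda_G\|\cdot\|_2$ with $\lambda_G>0$ (a *norm group*), or $G$ is one coordinate and $h_G$ is closed, proper, convex and piecewise linear with finitely many pieces (a *scalar group*).

Scalar groups allow free variables, $\ell_1$ terms and bounds. The *active set* of $x$ records which norm groups vanish, and which breakpoint or open linear piece contains each scalar group.

**Example 1.** Let $H(x)=\kappa(Wx)$, where $\kappa$ is analytic, bounded below and has a positive definite Hessian everywhere. Let every group carry a norm with positive weight. Then A.2 holds for every $x^0$, by Tseng's error bound [18] and its equivalence with quadratic growth [7]. Thus (1.2) satisfies A.1–A.4 for all data. So does the group lasso with least squares or logistic loss, taking $N_2=0$.

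**Example 2.** A polynomial with positive definite Hessian on a compact box, minimized over that box, satisfies A.1–A.4.

### 2.3. Schemes

AM is the iteration

$$y^{k+1}\in\arg\min_y\Phi(y,z^k),\qquad z^{k+1}\in\arg\min_z\Phi(y^{k+1},z).$$

HPALM-I with constant step size $1/\gamma$ is

$$y^{k+1}=\mathbf{Prox}_{f/\gamma}\big(y^k-\nabla_yH(x^k)/\gamma\big),\qquad z^{k+1}=\arg\min_z\Phi(y^{k+1},z).\tag{2.3}$$

For $N_2=0$ this is the proximal gradient method. HPALM-II minimizes exactly in $y$ and takes the proximal gradient step in $z$.

## 3. Main results

**Theorem 3.1.** *Assume A.1–A.4, and let $\{x^k\}$ be generated by HPALM-I with constant $\gamma>L_1$. Then $x^k$ converges to a minimizer $x^*$, and the following hold.*

1. *For every function $\psi$ that is real analytic near $x^*$, the numbers $\psi(x^k)$ are eventually all positive, all negative, or all zero.*
2. *The active set of $x^k$ is eventually constant, and eventually $x^{k+1}=T(x^k)$ for one map $T$ that is analytic near $x^*$.*
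3. *Either $x^k=x^*$ for large $k$, or $(x^k-x^*)/\|x^k-x^*\|$ converges and $(\Phi(x^{k+1})-\Phi^*)/(\Phi(x^k)-\Phi^*)$ converges to a number in $[0,1)$.*

*The same holds for HPALM-II when the blocks are exchanged in A.3.*

**Theorem 3.2.** *There is a problem as in Example 2, with rational data and $H$ of degree five, for which no algorithm decides from a rational starting point whether the active set of the AM iterates is eventually constant.*

**Remark 3.1.** The final active set may differ from that of $x^*$. Also, Theorem 3.1 does not extend to the range $\gamma>L_1/2$ allowed in [17]. Take $N_2=0$, $H=\frac34y_1^2+\frac12y_2^2-\frac1{10}y_1y_2$, the constraint $y_2\ge0$, and $\gamma=1$. Then $y_1^+=-y_1/2+y_2/10$ and $y_2^+=\max(y_1/10,0)$. Starting from $(1,0)$, the constraint is active exactly at the even steps.

After the short proof of Theorem 3.2, we prove Theorem 3.1 in two main steps.

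1. We treat a linear complementarity recurrence with coefficients in a Hardy field (Proposition 3.1).
2. We show that, at each scale, the part of the HPALM orbit not yet described obeys such a recurrence, and that finitely many scales suffice.

### 3.1. AM scheme

*Proof of Theorem 3.2.* Let $W$ be an integer $d\times d$ matrix. Write $y=(a,u)$ and $z=(b,v)$, each in $[-r,r]\times[0,r]^d$. Put $\phi(a,b)=(2b-a)^2(4a+b)$ and

$$H=\tfrac12\|x\|^2-\tfrac12ab-\phi(a,b)\langle u,Wv\rangle-\phi(b,a)\langle v,Wu\rangle.$$

For small rational $r$, the Hessian is positive definite on the box. At $a=b/2$ we have $\phi(a,b)=27b^3/4$, while $\partial_a\phi(a,b)$, $\phi(b,a)$ and $\partial_a[\phi(b,a)]$ vanish. For $b>0$ and small $r$, the optimality conditions therefore give the unique minimizer in $y$:

$$a=b/2,\qquad u=\tfrac{27}4b^3\max(Wv,0).$$

The $z$-step is symmetric. Up to positive factors, the half steps of AM thus iterate $v\mapsto\max(Wv,0)$.

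Such maps simulate machines, an idea found in [16]. Take a two-counter machine with undecidable halting problem [15], in which the halting instruction, and no other, jumps to itself. Encode a configuration by the indicator vector $q$ of the current instruction and the counters $c_1,c_2$. If instruction $i$ tests counter $j$, then $s_i=\max(q_i-c_j,0)$ equals $1$ when the machine is at $i$ with $c_j=0$, and equals $0$ otherwise. The next configuration is nonnegative and linear in $(q,c,s)$.

Hence one matrix $W$ performs $(q,c)\mapsto(q,c,s)\mapsto(q^+,c^+)$ on two disjoint sets of coordinates. Start from $b=r$ and the initial configuration scaled into the box. The active set settles exactly when the machine halts. ∎

### 3.2. A model scheme

In this subsection $w^k=(y^k,z^k)$ and $n^k=(n^k_y,n^k_z)$ satisfy

$$\begin{aligned}D_ky^{k+1}-P_ky^k+B_kz^k-n_y^{k+1}&=b_y^k+r_y^k,\\ (B_k')^Ty^k+K_kz^k-n_z^k&=b_z^k+r_z^k.\end{aligned}\tag{3.1}$$

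Some coordinates are called *nodes*. At a node, $w_l\ge0$, $n_l\ge0$ and $w_ln_l=0$. Elsewhere $n_l=0$. The matrices and $b$ have entries in $\mathcal H$, and $D=\operatorname{diag}(d_l)$ with $d_l>0$. The matrices $P_k,B_k,B_k',K_k$ differ by exponentially small terms from constant matrices $P,B,B,K$, where $P$ and $K$ are symmetric positive definite.

The *size* of the solution is

$$S_k=\|w^k\|+\|D_ky^{k+1}\|+\|n_y^{k+1}\|+\|n_z^k\|.$$

By complementarity, $S$ is within constant factors of $\|w\|+\|b+r\|$.

**Proposition 3.1.** *Suppose that $w$ is moderate, that $r=O(\theta)$ with $0<\theta\in\mathcal H$, and that at every node each of $w_l$ and $n_l$ vanishes infinitely often. Then $(w-\xi)/\theta$ is subexponential for some $\xi$ with entries in $\mathcal H$.*

The proof needs three lemmas.

**Lemma 3.1.** *If each $1/d_l$ is at most $\varepsilon_-$ or at least $\varepsilon_+$, then*

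$$\|w^k\|\le C\Big(\varepsilon_{-,k-1}\big(\|w^{k-1}\|+\|b^{k-1}+r^{k-1}\|\big)+\frac{\|w^{k+1}\|}{\varepsilon_{+,k}}+\|b^k+r^k\|\Big).\tag{3.2}$$

*Proof.* The first term bounds the coordinates of $y^k$ with $1/d_l\le\varepsilon_-$. Let $\hat y$ be the rest of $y^k$. Multiply the second equation of (3.1) by $z^k$, and subtract the first multiplied by $\hat y$. We have $\langle n_z^k,z^k\rangle=0$ and $\langle n_y^{k+1},\hat y\rangle\ge0$, and the terms $\langle\hat y,Bz^k\rangle$ cancel. Since $P,K\succ0$,

$$\|\hat y\|+\|z^k\|\le C\big(\|y^k-\hat y\|+\|w^{k+1}\|/\varepsilon_{+,k}+\|b^k+r^k\|\big).\qquad∎$$

In the next two lemmas we assume the hypotheses of Proposition 3.1 and the normalization

$$S\text{ is subexponential and not exponentially small, and }r\text{ is exponentially small.}\tag{3.3}$$

We may then use the constant matrices in (3.1), at the cost of exponentially small errors. Call $m\in\mathcal H$ *slow* if $m>0$ and $\rho:=m^+/m\to1$. For slow $m$, define the energy

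$$\Psi_k(y,z)=\tfrac12\langle(\rho_kD_k-P)y,y\rangle+\langle y,Bz\rangle+\tfrac12\langle Kz,z\rangle-\langle b^k,(y,z)\rangle/m_k.$$

A *face* $V$ is a subspace obtained by setting some nodes to zero. Restrict all matrices to $V$ and put $\bar P=P+BK^{-1}B^T$. Choose $R$ over $\mathcal H$ with $R^TDR=\operatorname{diag}(p_l)$, $R^T\bar PR=\operatorname{diag}(q_l)$ and $p_l+q_l=1$. On $V$ we use the coordinates

$$\omega=\big(R^T(D+\bar P)y,\ K^{1/2}z+K^{-1/2}B^Ty\big),$$

and we set $(p_l,q_l)=(0,-1)$ for those of the second kind. Then

$$\Psi=\sum_l\big(\tfrac12h_l\omega_l^2-\beta_l\omega_l/m\big),\qquad h_l=\rho p_l-q_l,$$

where the $\beta_l\in\mathcal H$ are subexponential and independent of $m$. For a fixed point of $V$ and $s=\|(y,z)\|+\|D_ky\|$,

$$c\|(y,z)\|\le\|\omega(k)\|\le Cs,\qquad\|\omega(k+1)-\omega(k)\|\le\kappa_ks,\tag{3.4}$$

with $\kappa\in\mathcal H$ summable. Indeed, $R$ is bounded and its $l$th row is $O((1+d_l)^{-1/2})$. So it suffices to sum $|\Delta d|(1+d^+)^{-1/2}(1+d)^{-1}$ for $d=d_l$. If $d^+/d$ is bounded, this is $O(|\Delta(1+d)^{-1/2}|)$. Otherwise $d$ grows faster than exponentially, and the term is $O(d^{-1/4})$, because moderation forces $d^+\le d^{3/2}$.

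Let $\pi_l\in\mathcal H$ be a solution of $p_l\pi^+-q_l\pi=\beta_l$ of least order of magnitude. We define two finite sets, using all faces:

- $\Sigma$ consists of $\|b\|$, the $|\pi_l|$, and the $\Pi(q_l/p_l)$ with $p_l\neq0$;
- $\mathcal D$ consists of all differences of two sums of the form $\frac12\sum\beta_l\pi_l$, each taken over some coordinates of a face.

**Lemma 3.2.** *Let $m$ and $M\to\infty$ be slow, and put $\eta=\Delta M/M$. Let $M_\pm\in\mathcal H$ satisfy $M\le M_\pm\le2^k$. Call a sequence* small *if it is $O(M_-^{-\delta})$, and* large *if its modulus is at least $M_+^\delta$, for some $\delta>0$. Suppose that $S/m=O(M_+^\delta)$ for every $\delta>0$.*

*(a) Suppose that each element of $\Sigma/m$ is small or large. Unless $M_+=M_-=M$, suppose the same of $\mathcal D/(\eta m^2)$. Then $S/m$ is small.*

*(b) Let $M_\pm=M$. Suppose that each unbounded $|\pi_l|/m$ is at least $M$, and that each of $\kappa$, $|h_l|$, $|\beta_l|/m$, $|\Delta(\pi_l/m)|$ is at most $\eta/M$ if summable and at least $\eta$ otherwise. Then $y/m$ converges with small error, and $\liminf\|\Delta(y/m)\|/\eta=0$.*

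For given $m$, the conditions listed in (b) hold whenever $M$ grows slowly enough. To see this, compare $M$ with the partial sums, and $1/M$ with the tails, of the finitely many sequences involved.

*Proof.* Divide $w,b,\beta_l,\pi_l$ by $m$ and keep their names. Write $\epsilon$ for any small sequence. Put $\eta_\pm=\Delta M_\pm/M_\pm$ and $\tau_\pm=\eta_\pm/\eta\ge c$. Every subexponential $a\in\mathcal H$ satisfies

$$\Delta a=o\big(\eta(|a|^{1/2}+|a|^{3/2})\big),\tag{3.5}$$

because $|a|^{1/2}$ or $|a|^{-1/2}$ has summable differences, while $\sum\eta=\infty$. Also $\tau_\pm=M_\pm^{o(1)}$. This follows from (3.5) for $a=M_\pm^\delta$ if $M_\pm$ is slow, and otherwise from the fact that $1/\eta$ is subexponential.

*Step 1: the coordinates.* In case (a), the hypothesis on $\Pi(q_l/p_l)$ gives

$$h_l\ge c\eta_-\quad\text{or}\quad h_l\le-c\eta_+.\tag{3.6}$$

In case (b), either (3.6) holds or $h_l=\eta\epsilon$.

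Call $l$ *near* if $\pi_l$ is bounded. Then $\Delta\pi_l=\eta\epsilon$, and $\beta_l':=\beta_l-h_l\pi_l=\rho p_l\Delta\pi_l=\eta\epsilon$.

Otherwise call $l$ *far*. Then $\pi_l$ is large, and so is $|\beta_l|/(|h_l|+\eta)$. If the latter failed, $m'=M_+^\delta$ would satisfy $|\beta_l|\le|\rho p_lm'^+-q_lm'|$ for all sufficiently small rational $\delta>0$. Variation of constants would then give a solution of size $O(m')$, contrary to the minimality of $\pi_l$. For far $l$, redefine $\pi_l=0$ and put $\beta_l'=\beta_l$.

The *level* of a face $V$ is $c_V=-\sum_l\beta_l\pi_l/(2\eta)$. On $V$,

$$\frac\Psi\eta-c_V=\frac1\eta\sum_l\Big(\tfrac12h_l(\omega_l-\pi_l)^2-\beta_l'(\omega_l-\tfrac12\pi_l)\Big).\tag{3.7}$$

*Step 2: one iteration.* Put $\tilde w^k=(y^{k+1},z^k)$ and $v=\|\Delta y\|/\eta$, and let $V$ be the smallest face containing $\tilde w^k$. Up to exponentially small errors, (3.1) says that $z^k$ minimizes $\Psi_k(y^k,\cdot)$ and that $y^{k+1}$ minimizes $\Psi_k(\cdot,z^k)+\frac12\|\cdot-y^k\|_P^2$, subject to the sign constraints. Hence

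$$\Psi_k(\tilde w^k)\le\Psi_k(\tilde w^{k-1})-\eta^2(cv^2-\epsilon).\tag{3.8}$$

Up to the same errors, the gradient of $\Psi_k|_V$ at $\tilde w^k$ is the projection of $(-P\Delta y,B^T\Delta y)$. So at this point $|h_l\omega_l-\beta_l|\le\eta(Cv+\epsilon)$.

The number $s$ in (3.4) is at most $M_+^{o(1)}$ at $\tilde w^k$. If $V$ has a far coordinate $l$, it follows that $v\ge c|\beta_l|/\eta$, so $v$ exceeds a positive power of $M_+$. For every $l$ we obtain

$$|h_l(\omega_l-\pi_l)|\le\eta(Cv+\epsilon).$$

In case (a), $b$ and the near $\pi_l$ are not large, so they are small. Then (3.1) and (3.6) give $s\le Cv+\epsilon$. In case (b), $\kappa/\eta=\epsilon$ and $s\epsilon=\epsilon$. In both cases $\kappa s/\eta=o(v)+\epsilon$ and $s\epsilon=o(v^2)+\epsilon$.

Let $\Theta'$ and $\Theta$ be the values of (3.7) at the point $\tilde w^k$, at times $k$ and $k+1$. Between these times, $\omega_l$ and $\pi_l$ change by $\eta(o(v)+\epsilon)$. By (3.5), the change of $h_l/\eta$ is $o(h_l^2/\eta)$ under (3.6), and $\eta\epsilon$ otherwise. The change of $\beta_l'/\eta$ is $\eta\epsilon$ for near $l$, and $o(\eta v^{3/2})$ for far $l$. Therefore

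$$\Theta-\Theta'=\eta(o(v^2)+\epsilon).\tag{3.9}$$

Under (3.6), a near term of (3.7) equals $(h_l\omega_l-\beta_l)^2/(2h_l\eta)+\epsilon$. The other near terms are $\epsilon$, and a far term is $O(sv)$. Together with (3.9), this gives

$$|\Theta|\le Cv^2+\epsilon,\qquad|\Theta|\le M_+^{o(1)}(1+v),\tag{3.10}$$

$$-\Theta\le Cv^2/\tau_++\epsilon,\qquad\Theta\le Cv^2/\tau_-+\epsilon\ \text{ if }v\le1.\tag{3.11}$$

*Step 3: the nearest level settles.* Identify levels whose difference is small, and fix representatives. If $d$ is a difference of levels, then at the times when $|d^+|\le C|\Theta|+\epsilon$ we have

$$\Delta d=\eta(o(v^2)+\epsilon).\tag{3.12}$$

For small $d$ this follows from (3.5). For large $d$, (3.10) gives $v\ge|d|^{3/4}$, and (3.5) applies again. In the remaining case $M_\pm=M$ and $|d|=M^{o(1)}$, so $\Delta d=o(\eta|d|)$ and the first bound in (3.10) suffices.

Put $E_k=\Psi_k(\tilde w^{k-1})/\eta_k$. Let $\ell$ be a representative level nearest to $E$ at time $k+1$. Then (3.12) applies to $c_V-\ell$. With (3.8) and (3.9), it yields

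$$(E-\ell)^+\le E-\ell-\eta(cv^2-\epsilon).\tag{3.13}$$

Suppose that a lower level was nearest at time $k$, and let $d$ be the gap from $\ell$ to the level just below it. Then $E-\ell\le-d/2$ and $(E-\ell)^+\ge-d^+/2$. Here $d^+\sim d$ and $\epsilon=o(d)$. By (3.13), $E^+$ is at distance at least $d/3$ from all representative levels. Hence $|\Theta|\ge d/4$ and $v^2\ge cd$, and (3.12) gives $\Delta d=o(\eta v^2)$. This contradicts (3.13).

So the nearest level can only descend, and it is eventually a fixed $\ell$. Put $F=E-\ell$. Since $|F^+|\le|\Theta|+\epsilon$, (3.10) holds for $F^+$. So does (3.11): either $c_V-\ell$ is small, or $v$ exceeds a positive power of $M_+$, or $\tau_\pm=1$.

*Step 4: convergence.* Suppose that $Z_k=\sum_{j\le k}\eta_jv_j^2$ is unbounded. By (3.13), $-F_{k+1}\ge cZ_k$. By (3.11), $Z_k-Z_{k-1}\ge c\eta_+Z_k$, so $Z$ is large. Now (3.10) gives $v\ge Z^{3/4}$, whence $Z_{k-1}^{-1/2}-Z_k^{-1/2}\ge\eta_k/2$. This is impossible, since $\sum\eta=\infty$.

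Thus $Z$ is bounded and $\liminf v=0$. The tails of $\sum\eta\epsilon$ are small. Hence (3.10) and (3.13) give $F\to0$ and $\sum_{j\ge k}\eta_jv_j^2\le CF_k+\epsilon$. Moreover,

$$F^+\le F-c\eta\min(1,\tau_-F^+)+\eta\epsilon.$$

Since $\Delta(1/\tau_-)=o(\eta)$, eventually $F\le1/\tau_-$. Then $(1+c\eta_-)F^+\le F+\eta\epsilon$, and comparison with $M_-^{-\delta}$ shows that $F\le\epsilon$.

Apply the Cauchy–Schwarz inequality on the intervals where $M_-$ doubles. It shows that $\sum_{j\ge k}\|\Delta y^j\|$ is small, which proves (b). In case (a), $s\le Cv+\epsilon$ forces the limit to be $0$. Then $y$ and $b$ are small, and so is the normalized size. ∎

The *face system* of $V$ is the linear system formed by the rows of (3.1) that belong to $V$, with $w\in V$ and $n=r=0$. After eliminating $z$ and putting $e=\bar P^{1/2}y$, its matrix is $\bar P^{1/2}D^{-1}\bar P^{1/2}(I+E)$ with $E$ exponentially small. By Lemma 2.4, its moderate solutions have entries in $\mathcal H$.

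**Lemma 3.3.** *There are a slow $m$ and a solution $\xi$ of a face system such that $(w,Dy^+)/m$ and $(\xi,D\xi_y^+)/m$ have the same nonzero limit. This limit vanishes at the nodes, and $n=o(m)$.*

*Proof.* We first find a slow $m$ such that $S\ne o(m)$, while $S=O(mM)$ for every $M\to\infty$ in $\mathcal H$. For a slow $m$, put

$$\mathcal U=\{M\in\mathcal H:M\to\infty,\ S=O(mM)\},\qquad\mathcal L=\{M\in\mathcal H:M\to\infty,\ S=O(m/M)\}.$$

By (3.3), $\mathcal U$ contains all growing exponentials and $\mathcal L$ contains none. If $S=o(m)$, then $\mathcal L\neq\emptyset$ by Lemma 3.2(b). So if $m$ is not as required, one of three cases occurs.

*Case 1: $\mathcal U$ is closed under square roots but omits some $M\to\infty$.* Consider the elements of $\Sigma/m$ and the partial sums $Z$ of $|d|/m^2$, for $d\in\mathcal D$. Choose $M\notin\mathcal U$, $M\to\infty$, above the squares of those that lie below $\mathcal U$. Choose $M_+\in\mathcal U$ below $2^k$ and all the others. Then $M=M_+^{o(1)}$.

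If $Z\le M^{1/2}$, then $\Delta Z\le\eta M$. If $Z\ge M_+$, then $\Delta Z\ge\eta M_+$. Hence Lemma 3.2(a) applies to the weight $mM$, with $M_-=M$. It gives $M\in\mathcal U$, a contradiction.

*Case 2: $\mathcal L$ is nonempty and closed under squares.* Consider the reciprocals of the nonzero elements of $\Sigma/m$, and of the tails $Z$ of those nonzero $|d|/m^2$ that are summable. Choose $M\in\mathcal L$ above the squares of those that are bounded or in $\mathcal L$. Choose $M_-\notin\mathcal L$, $M_-\to\infty$, below $2^k$ and all the others. Then $M=M_-^{o(1)}$.

If $|d|/m^2$ is not summable, or if $Z\ge M^{-1/2}$, then $|d|/m^2\ge\eta/M$. If $Z\le1/M_-$, then $|d|/m^2\le\eta M_-^{-1/2}$ by (3.5). Hence Lemma 3.2(a) applies to the weight $m/M$, with $M_+=M$. It gives $M_-\in\mathcal L$, a contradiction.

*Case 3: one of these closure properties fails.* Then there are a slow $M\to\infty$ and a real $a\ne0$ such that $S=O(mM^{a+\delta})$ and $S\ne O(mM^{a-\delta})$ for all $\delta>0$. Apply Lemma 3.2(a) with $M_\pm=M$ to the weight $m\,\Pi(1+a\eta)=mM^{a+o(1)}$. Its conclusion fails, so some $m'\in\Sigma$ equals $mM^{a+o(1)}$.

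Restart from $m'$. All later weights are $m'M^{o(1)}$, so $m$ does not recur. Since $\Sigma$ is finite, the process ends with the required $m$.

For this $m$, apply Lemma 3.2(b) with $M$ slow enough. The sequence $b/m$ is bounded and so converges. Therefore $(w,Dy^+,n)/m$ converges, and its limit is nonzero. Components that vanish infinitely often have limit $0$.

It remains to find $\xi$. Choose times along which $v\to0$ and the face $V$ of $\tilde w^k$ is fixed. The face system has orthonormal eigencoordinates $e_l=\sqrt{q_l}\,\omega_l$. In them it has the form (2.1), with $\lambda_l=q_l/p_l$ and forcing $\lambda_l\beta_l/\sqrt{q_l}$, up to errors allowed in Lemma 2.1. Let $c_l$ be the limit of the coordinate $e_l$ of the normalized point $\tilde w^k$. Along the chosen times, the gradient bound of Step 2 reads

$$h_le_l/q_l-\beta_l/(m\sqrt{q_l})=o(\eta).$$

If $h_l$ is not summable, put $\bar e_l=\sqrt{q_l}\,\beta_l/h_l$. Then $\bar e_l/m\in\mathcal H$ tends to $c_l$. If $h_l$ is summable, so is $\beta_l/m$, and we put $\bar e_l=c_lm$. In both cases the residual condition of Lemma 2.1 holds. That lemma gives a solution $\xi$ for which $\xi_y/m$ has the same limit as $y/m$. The equations of the face then give the remaining limits. ∎

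*Proof of Proposition 3.1.* Take the solutions over $\mathcal H$ of all face systems, set their node coordinates to zero, and let $\mathcal W$ be their real span. This space is finite dimensional. For $\xi\in\mathcal W$, the difference $w-\xi$ solves (3.1) with a new $b$. Let $S$ be its size. Start with $\xi=0$, and suppose that $S/\theta$ is not subexponential.

Write $[m]=\limsup(S_k/m_k)^{1/k}$. List the $1/d_l$ as $\varepsilon_1\ge\dots\ge\varepsilon_j$, and take $\varepsilon_0\ge\varepsilon_1$ with $[\Pi(\varepsilon_0)]=0$. Put $m_i=\|b\|+\theta+\Pi(\varepsilon_i)$, with $\varepsilon_{j+1}=0$ and $m_{j+1}=\|b\|+\theta$.

We claim that $[m_i]=0$ implies $[m_{i+1}]<\infty$. This is clear if $m_{i+1}\ge c^k\Pi(\varepsilon_i)$ for some $c>0$. Otherwise

$$\varepsilon_{i+1}/2\le m_{i+1}^+/m_{i+1}=o(\varepsilon_i).$$

For a large constant $L$, both $L^km_{i+1}$ and $L^{-k}\Pi(\varepsilon_i)$ are then barriers for (3.2), and Lemma 2.5 proves the claim.

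Since $\|b\|\le C(S+\theta)$ and $[\theta]>1$, we cannot have $[m_{j+1}]=0$. So $0<[m_i]<\infty$ for some $i$. Dividing by $[m_i]^km_i\in\mathcal H$ rescales $D$ and produces (3.3).

Lemma 3.3 now gives $\xi'\in\mathcal W$ such that $\xi'-\xi$ has size comparable to $S$, and $w-\xi'$ has size $o(S)$. Here we use that $\xi$ lies in every face, so adding it to a solution of a new face system gives a solution of an original one. Successive corrections have different orders of magnitude, so they are linearly independent. Hence the process stops. ∎

### 3.3. HPALM scheme

#### 3.3.1. HPALM-I

**Lemma 3.4.** *There is a minimizer $x^*$ such that $x^k-x^*$ and $\Phi(x^k)-\Phi^*$ are exponentially small.*

*Proof.* Put $\delta_k=\Phi(x^k)-\Phi^*$. By [17, (3.45) and (3.50)], for $k\ge1$,

$$\delta_{k+1}\le\gamma\|\Delta y^k\|\operatorname{dist}(x^k,\operatorname{argmin}\Phi),\qquad\delta_k-\delta_{k+1}\ge(\gamma-L_1/2)\|\Delta y^k\|^2.$$

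With A.2 we get $\delta_{k+1}^2\le C\delta_k(\delta_k-\delta_{k+1})$. So $\delta_k$ and $\Delta y^k$ are exponentially small. By A.3 and compactness, $\|\Delta z^k\|\le C\|\Delta y^k\|$. ∎

We next describe the iteration near $x^*$. Groups that are eventually constant are fixed and removed. Let $p_G^k\in\partial h_G(x_G^k)$ be the subgradients given by (2.3). They converge to limits $p_G^*$.

- For a norm group, $\|p_G^*\|=\lambda_G$. Put $t_G=\|x_G\|$, $\nu_G=p_G/\|p_G\|$ and $n_G=\lambda_G-\|p_G\|$.
- For a scalar group, translate $x_G^*$ to $0$. If $0$ is a breakpoint, the convergence of $p_G^k$ confines the iterates to one side $\nu_G=\pm1$. Otherwise take $\nu_G=1$. Put $t_G=\nu_Gx_G$ and $n_G=\nu_G(p_G^*-p_G)$.

Let $a(x)=(\gamma y,0)-\nabla H(x)$. For norm groups, put $\nu_G(x)=a_G(x)/\|a_G(x)\|$ and $u_G(x)=\|a_G(x)\|-\lambda_G$. For scalar groups, put $u_G(x)=\nu_G(a_G(x)-p_G^*)$. These functions are analytic near $x^*$, and (2.3) becomes

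$$\begin{aligned}y_G^{k+1}&=t_G^{k+1}\nu_G(x^k),&\gamma t_G^{k+1}-n_G^{k+1}&=u_G(x^k),\\ z_G^k&=t_G^k\nu_G(x^k),&-n_G^k&=u_G(x^k).\end{aligned}\tag{3.14}$$

Let $\mathcal J$ be the set of groups with $n_G^k\ne0$ infinitely often. For these groups, $t_G,n_G\ge0$ and $t_Gn_G=0$, and each of $t_G,n_G$ vanishes infinitely often. Regard $t=(t_G)_{G\in\mathcal J}$ as an input, and drop the right-hand equations of these groups. For the other groups, $n_G=0$. Since $\nabla^2_{zz}H\succ0$, the implicit function theorem gives an analytic map $T$ with

$$x^{k+1}=T(x^k,t^{k+1}).$$

Let $\mathcal O$ be the ring of analytic germs at $x^*$. We also write $\psi$ for the sequence $\psi(x^k)$. Call a gauge *admissible* if all these sequences lie in one Hardy field for that gauge.

**Lemma 3.5.** *The gauge $2^k$ is admissible.*

*Proof.* Take a maximal Hardy field containing $\mathbb R(2^k)$. In a group, call the direction $\nu_G$ *radial* and the orthogonal directions *tangential*. Let $w$ consist of the $t_G-t_G^*$ and, for the groups with $t_G^*>0$, the tangential coordinates with respect to $\nu_G(x^*)$.

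Linearizing (3.14) at the limit gives (3.1) with constant matrices and nodes $\mathcal J$. Here $P$ and $B$ are submatrices of $\gamma I-\nabla^2_{yy}H(x^*)$ and $\nabla^2_{yz}H(x^*)$. The entries of $D$ are $\gamma$ or $\gamma+\lambda_G/t_G^*$, and $K$ is a principal submatrix of $\nabla^2_{zz}H(x^*)$ plus a nonnegative diagonal matrix. The right-hand side and the difference $x^k-x^*-w^k$ are analytic in $(x^{k-1},x^k,x^{k+1})$, and vanish to second order at the limit.

Let $x^k-x^*=O(\rho^k)$ with $0<\rho<1$. Suppose that $x$ is within $O(\theta^k)$ of a vector over $\mathcal H$, where $\theta\le\rho$. By Taylor's formula, the second order terms are then within $O((\rho\theta)^k)$ of $\mathcal H$. By Proposition 3.1, we may replace $\theta$ with $\sqrt\rho\,\theta$. So $x$, and hence every $\psi\in\mathcal O$, is approximable to every exponential order. Lemma 2.2 completes the proof. ∎

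Now fix an admissible gauge $\Omega$ and a corresponding $\mathcal H$. The germs with negligible sequences form a prime ideal $\mathfrak p$. For $G\in\mathcal J$, it contains $u_G$ and the components of $x_G$, because an element of $\mathcal H$ that vanishes infinitely often is zero. Hence $\sigma\psi=\psi\circ T(\cdot,0)$ represents the shift, and $\sigma\mathfrak p\subset\mathfrak p$.

Let $A$ and $A'$ be the derivatives of $T$ in $x$ and $t$ at $(x^k,0)$. Consider

$$\chi^+=A\chi+A't^+.\tag{3.15}$$

Write $P=\gamma I-\nabla^2_{yy}H$ and $B=\nabla^2_{yz}H$, now evaluated at $x^k$. In each group, use an orthonormal frame that begins with $\nu_G^k$ and depends analytically on it. Up to negligible changes in the coefficients, (3.15) says that $\chi_G=t_G\nu_G$ for $G\in\mathcal J$. For the other groups of $y$ and of $z$, respectively, it says that

$$\begin{aligned}\gamma\chi_{\rm rad}^+&=(P\chi_y-B\chi_z)_{\rm rad},&(\gamma t_G^++\lambda_G)\chi_{\rm tan}^+&=t_G^+(P\chi_y-B\chi_z)_{\rm tan},\\ 0&=(\nabla^2H\,\chi)_{\rm rad},&\lambda_G\chi_{\rm tan}&=-t_G(\nabla^2H\,\chi)_{\rm tan}.\end{aligned}\tag{3.16}$$

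This has two consequences.

**(I)** *After a bounded change of variables with bounded inverse, $A$ is almost symmetric.* With zero input, (3.16) reads $\chi_y^+=J_1(P\chi_y-B\chi_z)$ and $\chi_z^+=-(J_2B^T\chi_y)^+$, with bounded symmetric $J_1,J_2\succeq0$. Put $\bar P=P+BJ_2B^T$, $e=\bar P^{-1/2}(P\chi_y-B\chi_z)$ and $\zeta=\chi_z+J_2B^T\chi_y$. Then $\zeta^+=0$ and $e^+=(\bar P^{1/2})^+J_1\bar P^{1/2}e$.

**(II)** *The vector $\chi$ obeys the model (3.1), with nodes $\mathcal J$.* Drop the tangential coordinates of the groups with negligible $t_G$. Eliminate those of the $z$-groups with $t_G^*=0$ by (3.16), which changes the other coefficients by exponentially small terms. Let $w$ be the remaining coordinates. The entries of $D$ are $\gamma$ or $\gamma+\lambda_G/t_G^+$. The node rows come from (3.14), and their right-hand sides are $u_G-\langle\nabla u_G,\chi\rangle$. All other error terms are negligible multiples of $\chi$ and $t$ at adjacent times.

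**Lemma 3.6.** *Let $\mathcal I\subset\mathfrak p$ be a $\sigma$-stable ideal containing $u_G$ and the components of $x_G$ for all $G\in\mathcal J$. Then one of the following holds.*

1. *The sequence $\psi/\Pi(\varepsilon)$ is negligible for all $\psi\in\mathcal I$ and all positive $\varepsilon\in\mathcal H$.*
2. *For some positive $\varepsilon\in\mathcal H$, the sequences $\psi/\Pi(\varepsilon)$ with $\psi\in\mathcal I$ all lie in $\mathcal H$, and not all of them are zero there.*

*Proof.* Let $\mathcal N$ be the maximum modulus of a finite set of generators of $\mathcal I$. Suppose that $\mathcal N/\Pi(\varepsilon_*)$ is not negligible.

*Step 1: a triangular system.* Work in $\mathcal O_{\mathfrak p}$, and take $j_0$ with $\mathcal I\cap\mathfrak p^{j_0}\subset\mathfrak p\mathcal I$. For $1\le j<j_0$, let the vector $\psi_j$ represent a basis of $(\mathcal I\cap\mathfrak p^j)/(\mathcal I\cap\mathfrak p^{j+1})$. These vectors span $\mathcal I/\mathfrak p\mathcal I$, and

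$$\sigma\psi_j=A_j\psi_j+\sum_{i>j}C_{ji}\psi_i\pmod{\mathfrak p\mathcal I}.$$

By Lemma 2.6, the matrix $\Gamma_j$ of $j$th derivatives of $\psi_j$ has independent rows over $\mathcal H$. The chain rule gives $\Gamma_j^+A^{\otimes j}=A_j\Gamma_j$. Orthonormalize these rows in the variables of (I). By Lemma 2.3, this change of basis makes $A_j$ almost symmetric.

Let $m>0$ be negligible, with $m^+/m$, $m/m^+$ and $\mathcal N/m$ moderate. Let $\chi$ solve (3.15), with $\chi/m$ moderate. For $\psi\in\mathcal I$, put

$$\varphi(\psi)=\psi-\langle\nabla\psi,\chi\rangle.$$

By Taylor's formula and the product rule, $\varphi(\psi)^+=\varphi(\sigma\psi)$ and $\varphi(a\psi)=a\varphi(\psi)$ for $a\in\mathcal O_{\mathfrak p}$, up to moderate multiples of $m^2$. Hence, up to negligible multiples of $m$, the map $\varphi$ vanishes on $\mathfrak p\mathcal I$ and

$$\varphi(\psi_j)^+=A_j\varphi(\psi_j)+\sum_{i>j}C_{ji}\varphi(\psi_i).\tag{3.17}$$

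*Step 2: the scale.* Let $\mathcal E$ consist of $1$, $\varepsilon_*$, the $1/d_l$, and the nonzero eigenvalues of the symmetric factors of $A$ and of the $A_j$. We claim that $\mathcal N/\Pi(\varepsilon)$ is moderate and not negligible for some $\varepsilon\in\mathcal E$.

Otherwise there are neighbors $\varepsilon_-<\varepsilon_+$ in $\mathcal E$ such that $\mathcal N/\Pi(\varepsilon_+)$ is negligible and $\mathcal N/\Pi(\varepsilon_-)$ is not moderate. Then $\varepsilon_+/\varepsilon_-$ and $1/\varepsilon_-$ exceed every power of $\alpha=\Omega^+/\Omega$. Fix a large integer $L$, and let $m$ be the least majorant of $\mathcal N$ with

$$\varepsilon_-\alpha^L\le m^+/m\le\varepsilon_+\alpha^{-L}.$$

It exists and is negligible, since a multiple of $\Pi(\min(\alpha^{-n},\varepsilon_+\alpha^{-L}))$ is such a majorant for each $n\ge0$. Moreover, $m=\mathcal N$ infinitely often, because $\mathcal N/\Pi(\varepsilon_+\alpha^{-L})\to0$ while $\mathcal N/\Pi(\varepsilon_-\alpha^L)$ is unbounded.

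Lemma 2.1 and (I) give a solution $\chi=O(\Omega m)$ of (3.15). The sequences $\Omega^im$ with $|i|\le L/2$ are barriers for (2.2) and (3.2). Apply Lemma 2.5 to (3.17), from the highest $j$ down, and then to the model in (II). The error terms are $O(\Omega^{-L/2}m)$, and each application loses a power of $\Omega$ that is independent of $L$. For large $L$, both $\varphi(\psi)$ and $\chi$ are therefore $o(m)$, for each generator $\psi$ of $\mathcal I$. Thus $\mathcal N=o(m)$, a contradiction.

*Step 3: conclusion.* Take $m=\Pi(\varepsilon)$ as in the claim. It is negligible, because $\mathcal N$ is. Lemma 2.1 gives $\chi$ with $\chi/m$ moderate. Divide (3.17) by $m^+$ and apply Lemma 2.4, from the highest $j$ down. This shows that $\varphi(\psi)/m\in\mathcal H$ for all $\psi\in\mathcal I$.

By (II), $w/m$ now satisfies the hypotheses of Proposition 3.1 with $\theta=\Omega^{-n}$, for every $n$. So $\chi/m$ has entries in $\mathcal H$ by Lemma 2.2, and hence $\psi/m\in\mathcal H$. ∎

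**Lemma 3.7.** *If some $\psi\in\mathfrak p$ is not eventually zero on the orbit, then the second alternative of Lemma 3.6 holds for $\mathcal I=\mathfrak p$.*

*Proof.* Define $\mathcal N$ as above. It suffices to prove $\mathcal N\le\Omega^n\mathcal N^+$ for some $n$, since then $\mathcal N\ge c\,\Pi(\Omega^{-n})$.

For this proof, add to $\mathcal J$ all norm groups with negligible $t_G$. The construction of $T$ and the statements (I) and (II) remain valid. Write $\approx$ for equality up to a negligible multiple of $\mathcal N+\mathcal N^+$.

Let $\psi_0$ be the vector of generators from Lemma 2.6, and let $\Gamma$ be its Jacobian. It has a moderate right inverse $\Gamma^\dagger$. Put $\chi=\Gamma^\dagger\psi_0$ and $\chi'=A\chi+A't^+$. Then $\langle\nabla\psi,\chi\rangle\approx\psi$ for each $\psi\in\mathfrak p$. By Taylor's formula, $\Gamma^+\chi'\approx\psi_0^+$.

Since $\sigma\mathfrak p\subset\mathfrak p$, the matrix $A$ maps $\ker\Gamma$ into $\ker\Gamma^+$ over $\mathcal H$. This map is injective. Indeed, $\mathfrak p$ contains $x_G$ for $G\in\mathcal J$, and the equations of the other $z$-groups. So on $\ker\Gamma$ we have $\zeta=0$, and the $y$-part lies in the range of $J_1$, where $J_1\bar P$ is injective.

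The map is therefore onto. Adding an element of $\ker\Gamma$ to $\chi$, we can arrange that $\chi'\approx(\Gamma^\dagger\psi_0)^+$, while $\chi$ remains a moderate multiple of $\mathcal N+\mathcal N^+$. The pair $(\chi,\chi')$ satisfies one step of the model in (II), with right-hand side $\approx0$. Lemma 3.1 with $\varepsilon_-=0$ uses only this step. It bounds $\chi$, and hence $\mathcal N$, by a moderate multiple of $\mathcal N^+$ plus a negligible multiple of $\mathcal N$. ∎

*Proof of Theorem 3.1 for HPALM-I.* Let $\Omega$ be admissible, and suppose that some element of $\mathfrak p$ is not eventually zero on the orbit. By Lemma 3.7, there are $\psi_*\in\mathfrak p$ and $\varepsilon_*$ such that $\psi_*/\Pi(\varepsilon_*)$ is a nonzero element of $\mathcal H$. Put $\Omega'=1/|\psi_*|$. It exceeds every power of $\Omega$, and $\Omega'^+/\Omega'\in\mathcal H$. Thus it is a gauge. We show that it is admissible.

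Germs outside $\mathfrak p$ are signed for $\Omega$, and hence for $\Omega'$. For $\psi\in\mathfrak p$, apply Lemma 3.6 to the smallest ideal that contains $\psi$ and satisfies the hypotheses of that lemma. In the first alternative, $\psi$ is negligible for $\Omega'$.

In the second alternative, the germs of $\mathcal I$ whose quotient by $\Pi(\varepsilon)$ is zero in $\mathcal H$ include $x_G$ and $u_G$ for $G\in\mathcal J$, since $t_G$ and $n_G$ vanish infinitely often. These germs therefore form a $\sigma$-stable ideal. It is smaller than $\mathcal I$, so it omits $\psi$. Hence $\psi$ has constant sign and $\psi^+/\psi\in\mathcal H$. So $\psi$ is comparable with every power of $\Omega'$, and it is signed or negligible for $\Omega'$.

In particular, $t$ is negligible for $\Omega'$, so $\sigma$ still represents the shift. The fractions of the sequences $\psi$ form a Hardy field, and $\Omega'$ is admissible. Its prime ideal is contained in $\mathfrak p$ and omits $\psi_*$.

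Start from Lemma 3.5 and repeat. As $\mathcal O$ has finite dimension, we reach a gauge whose prime ideal consists of germs that are eventually zero on the orbit. All other germs are signed, which proves part 1.

It follows that $\mathcal J=\emptyset$, so $x^{k+1}=T(x^k)$. The active set is determined by the signs of finitely many polynomials. This proves part 2.

Finally, every defined quotient of germs is eventually monotone along the orbit, because its difference is again such a quotient. This applies to quotients of coordinates of $x^k-x^*$. It also applies to the ratio of successive gaps, since $\|x_G\|=\langle x_G,\nu_G\rangle$ makes $\Phi(x^{k+1})$ an analytic function of $x^k$. By Lemma 3.4, the limit of this ratio is less than $1$. ∎

#### 3.3.2. HPALM-II

The pairs $(z^k,y^{k+1})$ form an HPALM-I orbit with the blocks exchanged. By the case just proved, $x^{k+1}$ is eventually an analytic function of this pair, and $y^{k+1}$ is an analytic function of $z^k$. Parts 1 and 2 follow, and part 3 follows from them as above. This completes the proof of Theorem 3.1. ∎

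## 4. Conclusion

Under A.1–A.4 and with a constant step size below $1/L_1$, HPALM and the proximal gradient method do not oscillate. Their active sets settle at degenerate solutions as well as at nondegenerate ones. For exact alternating minimization on the same class, settling is undecidable, so linearizing one block changes the qualitative behavior of the method. The proof gives no bound on the settling time. It does not cover PALM, variable step sizes, or problems without the error bound.

## Appendix A

*Proof of Lemma 2.1.* After dividing by $m$, consider $v^+=\lambda v+r$ with $|r|\le\kappa(1+\lambda)$. If the products of $\lambda$ tend to $0$, sum forward from $v_{k_0}=0$. Otherwise sum backward from infinity. In both cases $v\to0$ and $|v|\le C\sum_{k\ge k_0}\kappa_k$. The terms containing $E_1$ and $E_2$ are errors of this form, proportional to $\sup\|e\|/m$. For large $k_0$, the contraction principle gives $e-\bar e$. ∎

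*Proof of Lemma 2.2.* The union of the backward shifts of $\mathcal H$ is a Hardy field. The sequences approximable to every order form a shift-stable ring whose nonzero elements are signed. By maximality, both equal $\mathcal H$.

Real closedness is proved as for ordinary Hardy fields. Let $F$ be monic and irreducible over $\mathcal H$. Its discriminant is signed, and so is its resultant with any nonzero polynomial of lower degree. The Hermite forms that count the signs of such polynomials at the real roots of $F$ are therefore nondegenerate. For large $k$, they have the signatures computed over $\mathcal H$. Sending the $i$th real root of $F$ to the sequence of $i$th real roots thus embeds the real closure as a Hardy field.

Let $v$ be a moderate solution of $v^+=av+b$, and let $\xi\in\mathcal H$. Then $u=v-\xi$ satisfies $u^+=au+b'$ with $b'\in\mathcal H$.

If $b'\ne0$, then $u/\Pi(a)$ is strictly monotone, so $u$ has constant sign. Also $|u^+|\ge|b'|$ or $|au|\ge|b'|$, according to this sign. So $u$ is signed.

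If $b'=0$, Lemma 2.1 gives $u=C_n\Pi(a)+O(\Omega^{-n})$ for each $n$, with real constants $C_n$. So $u$ is negligible or signed.

Polynomials over $\mathcal H$ factor into linear and positive quadratic factors. Hence $\mathcal H(v)$ is a Hardy field, and $v\in\mathcal H$. ∎

Call a vector sequence *regular* if it is negligible or equals $m(c+o(1))$, where $0<m\in\mathcal H$ and $c$ is a nonzero real vector. An $\mathcal H$-linear space of moderate scalar sequences, taken modulo negligible ones, is *regular* if all its elements are.

**Proposition A.1.** *Let $A$ be almost symmetric, and let $\beta$ have entries in a regular space $\mathcal V$. Let $e$ be moderate, with $e^+-Ae-\beta$ negligible. Then $e$ is regular. If $\mathcal V$ is shift-stable, then $\mathcal V+\sum_l\mathcal He_l$ is a regular space.*

*Proof.* Pass to the form (2.1). If $\beta_l$ is negligible, put $\bar e_l=0$. Otherwise $\beta_l$ is asymptotic to an element of $\mathcal H$. By variation of constants, Lemma 2.2 and the Stolz–Cesàro theorem, $\bar e_l^+=\lambda_l\bar e_l+\beta_l$ then has a solution asymptotic to an element of $\mathcal H$. If $\lambda_l\ne0$, we choose it so that $|\bar e_l|/\Pi(\lambda_l)$ tends to $0$ or $\infty$.

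Lemma 2.1 gives a particular solution $\bar e+o(\|\bar e\|)$. For each $\lambda_l\ne0$, it gives a homogeneous solution asymptotic to $\Pi(\lambda_l)$ times the $l$th unit vector. By counting dimensions, these span the homogeneous solutions. For any $n$, the negligible errors contribute a solution of size $O(\Omega^{-n})$.

If $e$ is not negligible, choose $n$ with $e\neq O(\Omega^{-n})$. By the choice of $\bar e$, the leading terms of the other solutions cannot cancel. So $e$ is regular.

For the second claim, let $Z$ be a subspace over $\mathcal H$, let the columns of $O$ be an orthonormal basis of $Z^\perp$, and let $\xi$ have entries in $\mathcal V$. We show by induction on $\dim Z$ that $e'=O^T(e-\xi)$ is regular. For $Z=0$, this is the first claim.

For a unit vector $a\in Z$ and $v\in\mathcal V$, the pair $(e',\langle a,e-\xi\rangle-v)$ is regular, by the induction hypothesis for $Z\cap a^\perp$ and $\xi+va$. Suppose that for some $a,v$ this pair is negligible, or its limiting vector has a nonzero first part. Then $e'$ is regular.

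Otherwise, each $\langle a,e-\xi\rangle-v$ is regular and $e'$ is little-o of it. With $O'$ from Lemma 2.3, write $e-\xi=O'e'+\zeta$, where $\zeta$ lies in $Z$. Then $\mathcal V+\sum_l\mathcal H\zeta_l$ is a regular space, and

$$e'^+=(O^+)^TAO'e'+(O^+)^T(A\zeta+A\xi-\xi^++\beta).$$

By the first claim, $e'$ is regular. The case of codimension one is the second claim. ∎

*Proof of Lemma 2.4.* Let $\mathcal V_j$ be the space of polynomials of degree at most $j$ in the entries of $e$, with coefficients in $\mathcal H$. It is shift-stable. The tensor $e^{\otimes j}$ solves a system with matrix $A^{\otimes j}$ and forcing in $\mathcal V_{j-1}$. By Lemma 2.3, Proposition A.1 and induction, every $\mathcal V_j$ is regular. So $\mathcal H(e)$ is a Hardy field, and it equals $\mathcal H$. ∎
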